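# A Square-Root Threshold for Efficiently Ranking Contagion Sources with Partial Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the exponent of the number of timestamps that can be lost before optimal ranking of a contagion source becomes intractable. A contagion starts at a uniformly random node of a strongly connected directed network with $N$ nodes. Edge delays are i.i.d. with a positive, nondecreasing, Lipschitz hazard rate, as for exponential and truncated Gaussian delays. The timestamps of the source and of about $k$ random nodes are missing. For $k=o(\sqrt N/\log^5N)$, we give a polynomial-time algorithm whose expected rank of the source is within $o(k)$ of the optimum on every such network. For $N^{1/2+\varepsilon}\le k\le(1-\varepsilon)N$, we construct networks on which the timestamps identify the source with probability $1-o(1)$, yet no polynomial-time algorithm asymptotically beats a random ordering of the nodes without timestamps. This second result assumes that learning parity with noise, or learning with errors, is hard for polynomial-size circuits.

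## I. Introduction

This paper asks when the source of a contagion can be located efficiently from partial timestamps. Zhu, Chen and Ying [1] posed the task as a ranking problem. They scored each node by its cheapest spreading tree, proved that this score is NP-hard to compute, and proposed a greedy substitute. In their experiments, accuracy rose with the number of timestamps and fell in the presence of hubs.

Their hardness proof concerns one objective function and timestamps chosen by an adversary. It leaves open whether anything is hard when the timestamps come from an actual contagion. A better algorithm, or a predictor trained on simulated cascades, might rank the source as well as exact Bayesian inference on every network. We show that the answer depends on whether more or fewer than about $\sqrt N$ timestamps are missing.

| Expected number $k$ of missing timestamps | Networks | Expected rank achievable in polynomial time |
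|---|---|---|
| $1\le k=o(\sqrt N/\log^5N)$ | all strongly connected networks | optimum $+\,o(k)$ |
| $N^{1/2+\varepsilon}\le k\le(1-\varepsilon)N$ | a constructed directed family | at least $(1/2-o(1))k$, while the optimum is $o(k)$ |

*Table I: The two regimes in the model of Section II. The second row assumes hardness of learning parity with noise (LPN) or learning with errors (LWE).*

Our contributions are as follows.

1. We give an algorithm, *pairwise ranking* (PR), whose expected rank exceeds the optimum by $O(k^2\log^5N/\sqrt N)$. The bound needs no assumption on degrees or cycles.

2. We show that the exponent $1/2$ cannot be improved, assuming LPN or LWE. The hard networks are unweighted, and the cascade and the missing timestamps are drawn from the true model. The result covers the case in which 99% of the timestamps are known.

3. The lower bound rests on an unconditional embedding theorem. A contagion can be made to publish prescribed sums of hidden Poisson variables and essentially nothing else.

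The square root has a simple origin. If a node has $g$ infected in-neighbors, one more changes its infection rate by a fraction $1/g$. Detecting this takes about $g^2$ such nodes, so useful evidence comes from nodes with $g\lesssim\sqrt N$. When $k\ll\sqrt N$, those $g$ in-neighbors usually all have timestamps. When $k\gg\sqrt N$, the missing ones can mask the source.

### A. Related Work

Shah and Zaman [2] studied source detection from a snapshot, and Pinto, Thiran and Vetterli [3] used arrival times at observers. Later methods for partial timestamps include importance sampling [4], tree-based estimators [5] and temporal Steiner trees [6]. Lecomte, Ódor and Thiran [7] analyzed the number of time queries needed on a path. A recent survey is [8].

Worst-case hardness is known for spreading tree costs [1], infection probabilities [9] and snapshot probabilities [10]. For typical cascades, belief propagation has been studied with the methods of statistical physics [11], [12]. The closest such work [13] gives evidence of a hard phase when many sources are drawn from a neural-network prior. These works do not locate the amount of missing data at which ranking on general networks becomes hard.

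We borrow several ideas. The reduction from ranking to pairwise tests is due to Ailon and Mohri [14]. Our bound on likelihoods uses the Hellinger process [15]. Hiding a message among random ones, and revealing only a modular sum, are ideas from anonymous communication [16], [17]. Adding a random label to a pseudorandom vector follows Naor's commitment scheme [18].

## II. The Ranking Problem and Its Threshold

The model has three parts.

- *A network.* $G$ is a known, unweighted, strongly connected simple directed graph on $N$ nodes. Node $v$ has out-degree $d_v$. An undirected edge counts as two directed edges.

- *A contagion.* The source $s$ is a uniformly random node. Edges have i.i.d. delays with a known law. The infection time $t_v$ is the start time plus the least total delay of a path from $s$ to $v$.

- *Partial timestamps.* The source is *unstamped*, as in the experiments of [1]. Every other node is unstamped independently with probability $\theta$. We write $U$ for the unstamped set and $k=\theta N$. The algorithm sees $U$ and the times of all other nodes. The start time is unknown, so these times are measured from the earliest of them.

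Let $h$ be the hazard rate of a delay, and let $\Gamma(t)=\int_0^th$. We call the delay law *regular* if $h$ is positive, nondecreasing and Lipschitz on $[0,\infty)$, and $h$ and $\Gamma$ can be evaluated to any precision in polynomial time. Exponential laws and Gaussian laws truncated to $(0,\infty)$ are regular.

We fix a regular law and rescale time so that $h(0)=1$. We put $h(t)=0$ for $t<0$. Constants in $O(\cdot)$ may depend on the law. Timestamps are supplied to polynomially many bits. We suppress the resulting exponentially small rounding errors.

A ranking algorithm orders $U$. Sorting by posterior probability maximizes $\Pr(\operatorname{rank}(s)\le j)$ for all $j$ at once. We call this the *optimal ranking* and denote its expected rank by $R^*$.

The *$\gamma$-accuracy* of a ranking is $\Pr(\operatorname{rank}(s)\le\gamma k)$. This is the metric of [1], rescaled to the unstamped nodes. For $\gamma\in(0,1)$ and $k\to\infty$, a random ordering has $\gamma$-accuracy $\gamma+o(1)$.

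**Theorem 1.** For every regular delay law, PR runs in randomized polynomial time. On every strongly connected network and for every $\theta\in[1/N,1)$, it satisfies
$$\mathcal E:=\mathbb E[\operatorname{rank}(s)]-R^*=O\!\left(\frac{k^2\log^5N}{\sqrt N}\right).$$
For every integer $j\ge1$, its probability of placing the source in the top $j$ is within $2\sqrt{\mathcal E/j}$ of the optimum. □

**Remark 1:** If $k=o(\sqrt N/\log^5N)$, the $\gamma$-accuracy of PR is within $o(1)$ of the optimum for every fixed $\gamma$. If $k=o(N^{1/4}/\log^{5/2}N)$, the same holds for the probability of ranking the source first.

For the converse, let $P\in\mathbb Z_q^{m\times n}$ and $\mathbf x\in\mathbb Z_q^n$ be uniform, and let $\mathbf e$ have i.i.d. coordinates. Call $P\mathbf x+\mathbf e$ *pseudorandom* if polynomial-size circuits that are given $P$ distinguish it from a uniform vector only with advantage $o(1)$. Either of the following assumptions suffices.

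- **LPN** [19]. There is a constant $\rho\in(0,1/2)$ such that this holds for $q=2$, Bernoulli($\rho$) errors and $m=Cn$, for every constant $C$.

- **LWE** [20]. This holds for $m=7n$, some prime $q\in[n^5,2n^5]$ and some error law on the integers in $[-n,n]$.

**Theorem 2.** Assume LPN or LWE. Fix a regular delay law and $\varepsilon\in(0,1/2)$, and let $N^{-1/2+\varepsilon}\le\theta(N)\le1-\varepsilon$. There is a distribution on strongly connected directed $N$-node networks, samplable in polynomial time given $\theta$, with the following properties. Probabilities include the choice of the network.

1. The optimal ranking places the source first with probability $1-o(1)$.
2. For each fixed $\gamma\in(0,1)$, every randomized polynomial-time algorithm has $\gamma$-accuracy at most $\gamma+o(1)$, even if it is told the start time. □

**Remark 2:** The algorithm in Theorem 2 knows the network and the delay law. It may therefore train on polynomially many simulated cascades.

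The next two sections give the algorithm and the construction. All proofs are in the appendix.

## III. PR: A Pairwise Ranking Algorithm

To compare two candidates, PR ignores all other unstamped nodes. The likelihood then becomes a two-dimensional integral.

---

**Pairwise Ranking (PR)**

**Step 1.** Let $z$ be the earliest stamped node, and set $t_z=0$. If no node is stamped, output any order. Put $\ell=4\ln N$, $\kappa=N^{-4}$ and $H=h(\ell)=O(\log N)$. Replace $h$ by $\min(h,H)$, and change $\Gamma$ accordingly.

**Step 2.** For each pair $\{a,b\}\subseteq U$, consider hypotheses $y=(c,o,\tau)$. Here $c\in\{a,b\}$ is the source and is infected at time $-o$. The other member $\bar c$ of the pair is infected at time $t_{\bar c}=\tau$. Define
$$y_w(t)=\mathbf 1_{c\to w}\,h(t+o)+\mathbf 1_{\bar c\to w}\,h(t-\tau),\qquad \hat g_w(t)=\sum_{u\notin U,\ u\to w}h(t-t_u).$$
With $\hat\nu_w=\kappa+\hat g_w+y_w$, put
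$$\hat\pi(y)=\mathbf 1_{c\to z}\,h(o)e^{-d_c\Gamma(o)}\prod_{w}\hat\nu_w(t_w)\exp\Big(-\int_0^{t_w}\hat\nu_w\Big).\tag{1}$$
The product is over $\bar c$ and the stamped nodes other than $z$.

**Step 3.** For each $c\in\{a,b\}$, compute $\int_0^{\ell/d_c}\!\int_0^{N^2}\hat\pi(c,o,\tau)\,d\tau\,do$ to relative error $O(1/N)$. The node with the larger value *beats* the other. Break ties arbitrarily.

**Step 4.** Order $U$ by QuickSort with uniformly random pivots. Nodes that beat the pivot are placed above it.

---

Ignoring the other unstamped nodes can change the likelihood by an enormous factor. The next lemma says that it nevertheless has little effect on a single comparison.

**Lemma 3.** Let $1/N\le\theta\le1/4$, and let $a,b,z$ be distinct nodes with $a\to z$ or $b\to z$. Condition on the event that $s\in\{a,b\}\subseteq U$ and that $z$ is stamped and is the second node infected. Let $e^*(a,b,z)$ be the least error probability of a test for $s$ that sees $t_w-t_z$ for *all* $w\notin\{a,b\}$. Then Step 3 errs with probability at most
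$$e^*(a,b,z)+O(\theta\sqrt N\log^5N).\qquad\square$$

The comparisons need not be transitive, but this costs nothing in expectation.

**Lemma 4** (Ailon and Mohri [14])**.** For every tournament and every node $s$, the expected number of nodes that QuickSort places above $s$ equals the number of nodes that beat $s$. □

## IV. Networks That Hide the Source

Let $A\in\{0,1\}^{r\times p}$. Let $\xi$ have independent Poisson coordinates with means $\lambda_1,\dots,\lambda_p>0$. Let $S$ be a set of *candidates*, each with a label $v_s\in\{0,1\}^r$. We build a network whose timestamps reveal $v_s+A\xi$ and almost nothing more.

**Theorem 5.** Fix a regular delay law and let $\theta\in(0,1)$. Let $\Lambda$ be an integer that exceeds a constant depending on the law and satisfies
$$\Lambda\ge\max\Big\{r,\ p,\ \textstyle\sum_j\lambda_j,\ 1/(1-\theta),\ \ln(1/\theta)\Big\}.$$
There is a strongly connected network on $S$ and at most $\Lambda^{83}\theta^{-2}$ auxiliary nodes with the following properties.

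1. There is a sampler Sim such that, for all $s\in U_S\subseteq S$, the observation given source $s$ and $U\cap S=U_S$ is within total variation distance $O(1/\Lambda)$ of $\operatorname{Sim}(U_S,v_s+A\xi)$. Here the observation includes the start time.
2. There is a function Dec of the observation, not using the start time, whose law given any source $s\in S$ is within distance $O(1/\Lambda)$ of that of $v_s+A\xi$.

The number of auxiliary nodes does not depend on $S$ or the labels. The construction and Sim take time polynomial in the size of the network. □

### A. The Construction

Delete any zero columns of $A$, and set
$$J=\Lambda^5,\quad K=\lceil\Lambda^{26}/\theta\rceil,\quad D=\Lambda^4K,\quad M=\Lambda^9KD,\quad B=\Lambda^{12}M.$$
The network has the following auxiliary nodes.

- *Clock.* There are complete directed graphs $C_0,\dots,C_{J+1}$, each on $B$ nodes. A matching of $DJ$ edges leads from each $C_j$ to $C_{j+1}$. Every candidate points to all of $C_0$. Fix $C'\subset C''\subset C_0$ with $|C'|=K$ and $|C''|=D$.

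- *Signals.* For each column $j$ there is a group of $\lceil\lambda_j\Lambda^4/\theta\rceil$ nodes. Each has in-neighborhood $C'$.

- *Masks.* For each row $i$ there is a group of $K$ nodes. Each has in-neighborhood $C''\cup C_J$.

- *Receivers.* For each row $i$ there is a group of $M$ nodes. The in-neighbors of each are $C'$, $C_{J+1}$, mask group $i$, the signal groups $j$ with $A_{ij}=1$, and the candidates $s$ with $v_s(i)=1$.

- *Relays.* Every receiver points to a first relay. It points to a second relay, which points to every candidate.

The network is strongly connected and has $O(JB)=O(\Lambda^{82}\theta^{-2})$ auxiliary nodes.

**Remark 3:** Until the clock reaches $C_J$, unstamped masks are infected so often that receivers cannot tell the source or a signal from one more mask. Then $C_J$ infects all remaining masks, so the number of infected masks becomes known. The infection rate of each receiver group now reveals how many other in-neighbors are infected, but not which ones or when. Finally, $C_{J+1}$ infects all receivers before anything else can leak.

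### B. Encoding a Hard Problem

The next lemma states both hardness assumptions in terms of Poisson variables.

**Lemma 6.** Under LPN or LWE, there are $q$, $m$ and Poisson means, all at most polynomial in $n$, such that the vector $V=[P\mid I]\,\xi\bmod q$ has two properties.

1. $V$ is pseudorandom.
2. For every $P$, there is a set $\mathcal D_P\subseteq\mathbb Z_q^m$ of size at most $2^{-n}q^m$ that contains $V$ with probability $1-o(1)$. □

To prove Theorem 2, we give each candidate a random label $b_s\in\mathbb Z_q^m$ and make the network publish $b_s+V$. This vector determines $s$ but looks uniform. The network needs $\operatorname{poly}(n)\,\theta^{-2}$ auxiliary nodes, which matches the threshold of Theorem 1.

## V. Conclusions and Extensions

For regular delays on general directed networks, and assuming LPN or LWE, the computational threshold for ranking the source lies at $N^{1/2+o(1)}$ missing timestamps.

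### A. Restricted Networks

Theorem 1 includes undirected networks. Theorem 2 uses edge directions and large degrees, and makes no claim about any particular real network. The threshold for undirected networks remains open.

### B. The Critical Window

We do not settle the range between $\sqrt N/\log^5N$ and $N^{1/2+o(1)}$. We have not optimized the powers of $\log N$ or $\Lambda$.

## Appendix

Throughout, $N$ is large and "distance" means total variation distance.

### Proof of Lemma 3

Let $W$ be the set of nodes other than $a,b,z$. Let $x=(t_w)_{w\in W}$, with $t_z=0$, and let $y=(c,o,\tau)$ be the true hypothesis. The set $U\cap W$ is independent of $(x,y)$. We write $\mathbb E_U$ for the average over this set.

**Step 1: The full-data posterior.** Modify the process in two ways: cap the hazard at $H$, and after time $0$ infect each node spontaneously at rate $\kappa$.

Since $h\ge1$, some delay exceeds $\ell$ with probability at most $N^{-2}$. Conditioning on $z$ multiplies this by at most $N$. If no delay exceeds $\ell$, the cascade ends by time $N\ell$, and a spontaneous infection by then has probability $O(1/N)$. So the modification changes the law by distance $O(1/N)$, and we adopt it.

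Put
$$g_w(t)=\sum_{u\in W\cup\{z\},\ u\to w}h(t-t_u),\qquad \nu_w=\kappa+g_w+y_w.$$
Each of $g_w,\hat g_w,y_w$ takes values in $\{0\}\cup[1,\infty)$. The source is $c$ with probability $\omega_c\propto\mathbf 1_{c\to z}/d_c$. The joint density is therefore
$$\pi(x,y)=\omega_cd_c\,h(o)e^{-d_c\Gamma(o)}\prod_{w\in W\cup\{\bar c\}}\nu_w(t_w)\exp\Big(-\int_0^{t_w}\nu_w\Big).\tag{2}$$

Let $\mathcal Y$ be the set of $y$ with $\omega_c>0$, $0<o\le\ell/d_c$ and $0<\tau\le N^2$. Let $\mathcal X$ be the set of $x\in[0,N^2]^W$ for which the numbers $0$, $N^2$ and $t_w$ ($w\in W$) are pairwise at least $N^{-5}$ apart.

The total infection rate is $O(N^2H)$, and $\Pr(o>\ell/d_c)\le e^{-\ell}$. Thus $(x,y)\in\mathcal X\times\mathcal Y$ with probability $1-O(1/N)$. Condition on this event, and write $\pi(y\mid x)$ for the resulting posterior on $\mathcal Y$.

For fixed $x$ and $c$, the times $t_w$ cut the range of $\tau$ into at most $N$ intervals. On each resulting rectangle, $\ln\pi$ is $O(N\log N)$-Lipschitz in $(o,\tau)$. Indeed, $h$ is Lipschitz and at most $H$, and every nonzero hazard term is at least $1$. Each $y$ thus lies in a square of side $N^{-5}$ on which $\pi$ varies by a factor at most $2$. Hence
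$$\pi(y\mid x)\le N^{11}.\tag{3}$$

The total infection rate, integrated between successive infections, gives independent unit exponentials. So with probability $1-O(1/N)$,
$$\sum_{w\in W}\int_0^{t_w}\nu_w\le2N.\tag{4}$$

**Step 2: Plausible hypotheses are close to the truth.** Let $y'=(c',o',\tau')\in\mathcal Y$, and use primes for its rates. Put $\delta_w=|y_w-y'_w|$ and $g_w^+=g_w+3H$. Define
$$\Phi(y')=\sum_{w\in W}\int_0^{t_w}\frac{\delta_w^2}{g_w^+}+\sum_{w\in W}\Big(\frac{\delta_w(t_w)}{g_w^+(t_w)}\Big)^2+\int_0^{\tau'}g_{\bar c'}.$$
We claim that, with probability $1-O(1/N)$ over $(x,y)$,
$$\int_{\mathcal Y}\pi(y'\mid x)\,e^{\Phi(y')/24}\,dy'\le N^{21}.\tag{5}$$

Fix $y$ and $y'$. The quantities $\nu_w,\nu_w',\delta_w$ are at most $g_w^+$, so
$$\frac{\nu_w+\nu'_w}2-\sqrt{\nu_w\nu'_w}\ge\frac{\delta_w^2}{8g_w^+}.$$
Using $e^u\le1+2u$ on $[0,1]$, we obtain
$$\varphi_w:=\sqrt{\nu_w\nu_w'}\,\exp\Big(\frac{\delta_w^2}{24(g_w^+)^2}\Big)\le\frac{\nu_w+\nu'_w}2-\frac{\delta_w^2}{24g_w^+}.$$

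The rates $\varphi_w(t)$ are bounded, are at least $\kappa$, and depend on $x$ only through the past. Therefore $\prod_{w\in W}\varphi_w(t_w)\exp(-\int_0^{t_w}\varphi_w)$ is a probability density in $x$. The last term of $\Phi/24$ is absorbed by the square root of the survival factor of $\bar c'$ in (2). The remaining prefactors are $O(N^2H^2)$. It follows that
$$\int\sqrt{\pi(x,y)\pi(x,y')}\;e^{\Phi(y')/24}\,dx\le N^3.$$

On $\mathcal X$, inequality (3) gives $\pi(x,y)\pi(y'\mid x)\le N^{11}\sqrt{\pi(x,y)\pi(x,y')}$. Also, $\mathcal Y$ has measure at most $N^3$. Integrating over $y$ and $y'$ shows that the left side of (5) has mean $O(N^{20})$. Markov's inequality proves the claim.

From now on, fix $(x,y)$ satisfying (4) and (5).

**Step 3: The distortion of one hypothesis.** Let
$$\psi(g)=\int_0^1\frac{dv}{\kappa+g+v}.$$
For $w\in W$, with all rates evaluated at $t_w$, define
$$e_w=\begin{cases}\psi(\hat g_w)-\psi(g_w),&w\notin U,\\ \psi(g_w),&w\in U.\end{cases}$$

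For $w\notin U$, the quantity $|\ln(\hat\nu_w'/\hat\nu_w)-\ln(\nu_w'/\nu_w)|$ is the integral, between $y_w$ and $y'_w$, of the nonincreasing function
$$v\mapsto\frac1{\kappa+\hat g_w+v}-\frac1{\kappa+g_w+v}.$$
Both endpoints lie in $\{0\}\cup[1,\infty)$, so the integral is at most $e_w\delta_w$. In the same way, $|\ln(\nu'_w/\nu_w)|\le e_w\delta_w$ for $w\in U$.

Define the positive linear functional
$$\mathcal L[f]=\sum_{w\in W}e_wf_w(t_w)+\sum_{w\in U\cap W}\int_0^{t_w}f_w.$$
Comparing (1) with (2) gives, up to a factor independent of $y'$,
$$\hat\pi(y')\propto\pi(y'\mid x)\,\beta(y')\,e^{R(y')},\qquad \beta(y')=\frac{\hat\nu'_{\bar c'}(\tau')}{\nu'_{\bar c'}(\tau')},\tag{6}$$
where
$$|R(y')|\le\Delta(y'):=\mathcal L[\delta]+\int_0^{\tau'}(g_{\bar c'}-\hat g_{\bar c'}).$$
Note that $0<\beta\le1$ and $\mathbb E_U(1-\beta)\le\theta$.

We next bound $\mathbb E_Ue_w$. If $g_w=0$, then $\hat g_w=0$. If $g_w\ge1$, the difference $g_w-\hat g_w$ has mean $\theta g_w$ and variance at most $\theta Hg_w$. There are two cases.

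- If the difference is at most $g_w/2$, then $\psi(\hat g_w)-\psi(g_w)\le4(g_w-\hat g_w)/g_w^2$.
- Otherwise we use $\psi(0)=O(\log N)$. By Chebyshev's inequality, this case has probability at most $16\theta H/g_w$.

The event $w\in U$ contributes $\theta\psi(g_w)=O(\theta\log N/(g_w+1))$. Altogether,
$$\mathbb E_Ue_w=O\Big(\frac{\theta\log^2N}{g_w+1}\Big)=O\Big(\frac{\theta\log^3N}{g_w^+}\Big).\tag{7}$$

Cauchy–Schwarz gives $\sum_w\delta_w(t_w)/g_w^+(t_w)\le\sqrt{N\Phi}$. Now let $X=\sum_{w\in W}\int_0^{t_w}\delta_w$. If $\delta_w>0$, then $y_w+\delta_w\ge1$, so $g_w^+\le3H(\nu_w+\delta_w)$. Cauchy–Schwarz and (4) give $X^2\le3H\Phi(2N+X)$. Hence $X\le3H\Phi+\sqrt{6HN\Phi}$. Combining these bounds,
$$\mathbb E_U\Delta(y')=O(\theta\sqrt N\log^3N)\,(1+\Phi(y')).\tag{8}$$

**Step 4: All hypotheses at once.** Define
$$f_w(t)=\sum_{v\in\{a,b\}}\mathbf 1_{v\to w}\big(h(t+\ell/d_v)-h(t)\big)\qquad(t\ge0).$$
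This bounds the effect of changing $o'$. We have $\sum_w\sup_tf_w=O(\ell)$ and $\sum_w\int_0^\infty f_w\le2H\ell$. By (7), $\mathbb E_U\mathcal L[f]=O(\theta\log^3N)$.

Take $y^1,y',y^2\in\mathcal Y$ with the same source and with $\tau^1\le\tau'\le\tau^2$. Since $h$ is nondecreasing,
$$y_w^2-f_w\le y_w'\le y_w^1+f_w.$$
The last term of $\Delta$ is nondecreasing in $\tau'$ and does not involve $o'$. Therefore
$$\Delta(y')\le\Delta(y^1)+\Delta(y^2)+\mathcal L[f].$$

Fix $c'$ and consider the level set $\{y':1+\Phi(y')\le2^j\}$, which does not depend on $U$. For a finite subset, apply the last inequality with its two members of extreme $\tau'$, and use (8). Then pass to the supremum, which is legitimate because $U$ takes finitely many values. The supremum of $\Delta$ over the level set thus has mean $O(2^j\theta\sqrt N\log^3N)$.

Since $\Phi\le N^{O(1)}$, only $O(\log N)$ levels occur. Consequently,
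$$\Xi:=\sup_{y'\in\mathcal Y}\frac{\Delta(y')}{1+\Phi(y')}\quad\text{satisfies}\quad\mathbb E_U\Xi=O(\theta\sqrt N\log^4N).$$

**Step 5: Conclusion.** By (6), the distance between normalized $\hat\pi$ and $\pi(\cdot\mid x)$ is at most
$$\int\pi(y'\mid x)(1-\beta)\,dy'+\int\pi(y'\mid x)\big(e^{\Xi(1+\Phi)}-1\big)\,dy'.$$
The first term has mean at most $\theta$. If $\Xi\le1/\ln N$, Jensen's inequality and (5) bound the second term by $e^{\Xi}N^{504\Xi}-1=O(\Xi\log N)$. Otherwise the distance is at most $1\le\Xi\ln N$.

The mean distance is therefore $O(\theta\sqrt N\log^5N)$. A test based on an approximate posterior exceeds the Bayes error by at most twice this amount. The discarded events and the numerical error add $O(1/N)=O(\theta)$. ∎

### Proof of Lemma 4

We include the short argument. Let $L$ be the set of nodes that beat $s$, and $L'$ the set of nodes that $s$ beats. By induction on the number of nodes, the expected number placed above $s$ is:

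- $|L|$, if the first pivot is $s$;
- $|L|+|\{v\in L':v\text{ beats }u\}|$, if it is $u\in L$;
- $|L|-|\{u\in L:v\text{ beats }u\}|$, if it is $v\in L'$.

The corrections cancel when we average over the pivot. ∎

### Proof of Theorem 1

As in Step 1 of Lemma 3, $\ln\hat\pi$ is $O(N\log N)$-Lipschitz on each of at most $N$ rectangles, unless $\hat\pi$ vanishes identically for that $c$. Riemann sums of mesh at most $N^{-3}$ on these rectangles implement Step 3 of PR in polynomial time.

The bound on $\mathcal E$ is trivial for $\theta>1/4$, so assume $\theta\le1/4$. Every ranking satisfies
$$\mathbb E[\operatorname{rank}(s)]=1+\frac\theta N\sum_{\{a,b\}}\ \sum_{c\in\{a,b\}}\Pr(\bar c\text{ is above }c\mid s=c,\ \bar c\in U).$$
For $z\notin\{a,b\}$, let $\alpha(a,b,z)$ be the probability that $s\in\{a,b\}$ and that $z$ is infected second. These weights sum to at most $N$.

When $a,b\in U$, the observation is a function of the data that define $e^*(a,b,z)$ and of an independent stamping pattern. Hence
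$$R^*\ge1+\theta\sum_{\{a,b\},z}\alpha(a,b,z)\,e^*(a,b,z).$$

For PR, Lemma 4 lets us replace "is above" by "beats". The second infected node $z\notin\{a,b\}$ is unstamped with probability $\theta$, and otherwise Lemma 3 applies. The events that $a$ and $b$ are the first two infected nodes have total probability $1$ over all pairs. Thus
$$\mathcal E\le\theta N\cdot O(\theta\sqrt N\log^5N)+\theta=O(k^2\log^5N/\sqrt N).$$

Finally, let $F(j)$ and $F^*(j)$ be the probabilities that PR and the optimal ranking place $s$ in the top $j$. Then $F\le F^*$ and $\sum_j(F^*(j)-F(j))=\mathcal E$.

The function $F^*$ is concave with $F^*(0)=0$, so $F^*(i)\ge(i/j)F^*(j)$ for $i\le j$. For an integer $1\le u\le j$, summing over $j-u<i\le j$ gives
$$F^*(j)-F(j)\le\frac{\mathcal E}u+\frac{u-1}j.$$
If $0<\mathcal E\le j$, take $u=\lceil\sqrt{\mathcal Ej}\rceil$. The other cases are immediate. ∎

### Proof of Theorem 5

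Let the source $s\in S$ start at time $0$. Put
$$T=1/D,\qquad\iota=1/(\Lambda^5M),\qquad\eta=\Lambda^{-18}.$$
We will use
$$KT=\Lambda^{-4},\quad T\le\Lambda^{-30},\quad\iota\le\Lambda^{-40}T,\quad B\iota=\Lambda^7,\quad\ln B=O(\Lambda).$$
On $[0,2T]$ we have $h=1+O(T)$. Call an event *typical* if it fails with probability $O(1/\Lambda)$.

We analyze the process with the out-edges of all non-source candidates deleted. Step 1 shows that this typically changes nothing.

**Step 1: The clock.** Let $\sigma_j$ be the first infection time in $C_j$. Delays are dominated by unit exponentials. So the mean time to fill a clique after its first infection is at most
$$\sum_{i=1}^{B-1}\frac1{i(B-i)}=O(\Lambda/B).$$
By Markov's inequality and a union bound, typically $\sigma_0\le\iota$ and every $C_j$ is full by time $\sigma_j+\iota$.

On this event, $\sigma_{j+1}-\sigma_j$ is within $\iota$ of the least delay on the $j$th matching. That delay is $\Gamma^{-1}(E_jT/J)$, where the $E_j$ are independent unit exponentials. Typically,
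$$\Big|\frac1J\sum_{j<J}E_j-1\Big|\le\Lambda^{-2},\qquad\frac2\Lambda\le E_J\le\frac\Lambda2.$$
Writing $\sigma=\sigma_J$ and $\sigma'=\sigma_{J+1}$, we obtain
$$|\sigma/T-1|\le2\Lambda^{-2},\qquad\Lambda^{-6}T\le\sigma'-\sigma\le\Lambda^{-4}T.\tag{9}$$
Fix clock times with these properties, and put $t^*=\sigma'+2\iota\le2T$.

All masks are infected by $\sigma+2\iota$, and all receivers by $t^*$, except with probability $r(K+M)e^{-B\iota}$. The delay between the relays exceeds $2T$ except with probability $O(T)$. On these events, no other candidate is infected until all its out-neighbors already are. This justifies the deletion.

**Step 2: The signals.** Let $u_j$ be the number of unstamped nodes in signal group $j$. Let $\tilde\xi_j$ be the number of these infected by time $\sigma$. Given $U$ and the clock, the $\tilde\xi_j$ are independent $\operatorname{Bin}(u_j,\phi)$ variables, where
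$$\phi=1-\exp\Big(-\sum_{v\in C'}\Gamma(\sigma-t_v)\Big)=\Lambda^{-4}\big(1+O(\Lambda^{-2})\big).$$
The distance from $\operatorname{Bin}(u_j,\phi)$ to $\operatorname{Poisson}(\lambda_j)$ is at most $u_j\phi^2+|u_j\phi-\lambda_j|$. Moreover,
$$\mathbb E|u_j\Lambda^{-4}-\lambda_j|\le2\Lambda^{-4}+\Lambda^{-2}\sqrt{\lambda_j},\qquad\sum_j\sqrt{\lambda_j}\le\Lambda.$$
The mean distances therefore sum to $O(1/\Lambda)$.

Let $\mathcal F$ consist of $U$, all clock times, and the times of the stamped signals and masks. Given $U$ and the clock, these last times are independent of $\tilde\xi$. So $(\mathcal F,\tilde\xi)$ is within distance $O(1/\Lambda)$ of $(\mathcal F,\xi)$, with $\xi$ independent of $\mathcal F$.

Put $Z=v_s+A\tilde\xi$. Three further events are typical.

- Every $Z_i$ is at most $\Lambda^2$, since $\mathbb E\sum_j\tilde\xi_j=O(\Lambda)$.
- No unstamped signal is infected during $(\sigma,t^*]$. There are $O(\Lambda^5)$ such nodes in expectation, and by (9) each has probability $O(\Lambda^{-8})$ of this.
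- Every mask group has at least $\Lambda^{26}/2$ unstamped nodes, by Chebyshev's inequality.

**Step 3: The sampler.** On input $(U_S,Z)$, Sim chooses the unstamped auxiliary nodes at random. It then runs the contagion on the network with three changes:

- the source is a new node pointing only to $C_0$;
- all out-edges of candidates and of unstamped signals are deleted;
- mask group $i$ receives $\min(Z_i,\Lambda^2)$ extra unstamped masks.

It outputs the unstamped set and the stamped times of the original nodes.

The variable $\mathcal F$ has the same law here as in the real process. Condition on $\mathcal F$ and on the real times of the unstamped signals, and assume the typical events of Step 2. We compare the receiver times, censored at $t^*$, in the two processes.

In the real process, receiver group $i$ has $Z_i$ *secret* in-neighbors. These are its in-neighbors among the source and the unstamped signals infected by $\sigma$. In Sim they are replaced by masks. We make this replacement in two stages.

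*First, move the secret times slightly.* Given the clock, mask times are i.i.d. with some law $\mu$. Its density on $[2\iota,\sigma]$ is at least $De^{-D\Gamma(\sigma)}\ge D/8$.

For each receiver group and each of its secret times $t\in[0,\sigma]$, choose an interval $I\subseteq[2\iota,\sigma]$ of length $\eta T$ whose points are all within $2\eta T$ of $t$. Then $\mu(I)\ge\eta/8$. Replace $t$, for that group only, by an independent draw from $\mu(\cdot\mid I)$.

Given these draws and all mask times, the receivers are independent. Let $\nu$ and $\nu'$ be the hazard of one receiver before and after the replacement. On $[0,t^*]$:

- $|\nu-\nu'|\le2\Lambda^2$ everywhere;
- $|\nu-\nu'|=O(\Lambda^2T)$ outside a set of length $2\Lambda^2\eta T$;
- $\nu,\nu'\ge K$ after time $2\iota$, because $C'$ is then infected.

Writing out the two densities shows that the Hellinger affinity of the censored laws is at least $\exp\big(-\frac12\int_0^{t^*}(\sqrt\nu-\sqrt{\nu'})^2\big)$. Summed over all receivers, these integrals are at most
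$$\Lambda M\cdot O\Big(\Lambda^2\iota+\frac{\Lambda^6\eta T+\Lambda^4T^3}K\Big)=O(\Lambda^{-2}),$$
where we used $MT/K=\Lambda^9$. Affinities multiply, so this stage costs distance $O(1/\Lambda)$.

*Second, absorb the moved times among the masks.* A receiver group depends on its unstamped masks and its secret in-neighbors only through the multiset of their times.

Take $u\ge\Lambda^{26}/2$ independent draws from $\mu$ and one from $\mu(\cdot\mid I)$, and list them in random order. Relative to $u+1$ draws from $\mu$, the likelihood ratio is
$$\frac{\text{number of points in }I}{(u+1)\mu(I)}.$$
Its variance is at most $1/((u+1)\mu(I))\le16\Lambda^{-8}$. So replacing one moved time by a mask time costs distance $O(\Lambda^{-4})$. There are at most $r\Lambda^2\le\Lambda^3$ replacements, for a total of $O(1/\Lambda)$.

We have now reached the receiver law of Sim. Censoring typically has no effect. Given the receiver times, both processes generate the times of the relays and stamped candidates in the same way. Replacing $\tilde\xi$ by $\xi$, as Step 2 allows, proves part 1.

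**Step 4: The decoder.** Typically $C_J$ has a stamped node $v$. Put
$$t_1=t_v+2\iota,\qquad w=\Lambda^{-6}T/2,\qquad t_2=t_1+w.$$
By (9), $[t_1,t_2]\subseteq[\sigma+2\iota,\sigma')$. Condition on the stamping and times of the clock, masks and signals, and assume the typical events for these nodes.

There are fewer than $K$ signals in total. So a receiver has at most $3K$ infected in-neighbors before $t_2$. For a receiver in group $i$, the integrated hazard over $[t_1,t_2]$ is
$$I_i=w(2K+Z_i)+L_i+O(wKT).$$
Here $L_i$ is the sum, over its stamped signal in-neighbors $u$, of the lengths of $[t_1,t_2]\cap[t_u,\infty)$. The decoder knows $L_i$.

A receiver is uninfected at $t_1$ with probability $1-O(KT)$, and is stamped with probability at least $1/\Lambda$. Typically, each group thus has at least $M/(2\Lambda)$ stamped receivers that are uninfected at $t_1$.

Let $f_i$ be the fraction of these that are infected by $t_2$. Its conditional mean is $1-e^{-I_i}\le4Kw$, and its conditional variance is at most
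$$8\Lambda Kw/M=16\Lambda^{-2}w^2.$$
By Chebyshev's inequality and a union bound, typically every $f_i$ is within $w/8$ of its mean. Then $|-\ln(1-f_i)-I_i|\le w/4$. Since $KT=\Lambda^{-4}$, the nearest integer to
$$\frac{-\ln(1-f_i)-L_i}{w}-2K$$
is $Z_i$. This rule uses only differences of timestamps. Together with Step 2, it proves part 2. ∎

### Proof of Lemma 6

Shifting a Poisson variable of mean $\lambda$ by one changes its law by distance at most $\lambda^{-1/2}$.

Give the first $n$ coordinates of $\xi$ mean $n^4q^2$. The uniform law on $\mathbb Z_q$ is the average of the $q$ shifts of any law. So these coordinates, reduced modulo $q$, are jointly within distance $1/n$ of uniform.

*Under LPN*, give the other coordinates mean $-\frac12\ln(1-2\rho)$. Their parities are Bernoulli($\rho$), which proves part 1. Fix $\rho'\in(\rho,1/2)$, and let $\mathcal D_P$ consist of the vectors within Hamming distance $\rho'm$ of the image of $P$. This set contains $V$ with probability $1-o(1)$. Its size is at most $2^{n+H_2(\rho')m}$, where $H_2$ is the binary entropy. Taking $m=Cn$ with $C$ large proves part 2.

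*Under LWE*, give the other coordinates mean $n^6$. Adding such a Poisson vector keeps a uniform vector uniform. It sends $P\mathbf x+\mathbf e$ to within distance $O(1/n)$ of $V$, since $\|\mathbf e\|_1\le7n^2$. This proves part 1. Let
$$\mathcal D_P=\{P\mathbf x+\mathbf e':\ \mathbf x\in\mathbb Z_q^n,\ |e'_i-n^6|\le n^4\text{ for all }i\}.$$
By Chebyshev's inequality, it contains $V$ with probability $1-O(1/n)$. Its density is at most $q^n(3n^4/q)^{7n}\le2^{-n}$ for large $n$. ∎

### Proof of Theorem 2

Take $P$, $\xi$ and $V$ from Lemma 6. Give each candidate an independent uniform label $b_s\in\mathbb Z_q^m$, and put $Y=b_s+V$.

**Step 1: From modular sums to integer sums.** Let $r=m(q+1)$. Define $\operatorname{enc}:\mathbb Z_q^m\to\{0,1\}^r$ by writing each coordinate $a\in\{0,\dots,q-1\}$ as a block of length $q+1$ with $a$ leading ones.

Let $A_0$ be obtained by applying enc to each column of $[P\mid I]$. Let $Q$ be block diagonal, with $m$ blocks $\mathbf 1\mathbf 1^{\mathsf T}-I$ of order $q+1$. Let $\zeta$ have $r$ independent Poisson coordinates of mean $\lambda_*$. We will apply Theorem 5 to $A=[A_0\mid Q]$ and $v_s=\operatorname{enc}(b_s)$, so the published vector is
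$$Z=\operatorname{enc}(b_s)+A_0\xi+Q\zeta.$$
Each column of $Q$ has $q$ ones, all in one block. Hence the block sums of $Z$, modulo $q$, equal $Y$.

Conversely, $Z$ can be simulated from $Y$. Suppose that $\mathbf d\in\mathbb Z^{q+1}$ has coordinate sum $qj$. Then
$$\mathbf d=(\mathbf 1\mathbf 1^{\mathsf T}-I)(j\mathbf 1-\mathbf d),\qquad\|j\mathbf 1-\mathbf d\|_1\le3\|\mathbf d\|_1.$$
Applying this to each block gives
$$\operatorname{enc}(b_s)+A_0\xi-\operatorname{enc}(Y)=Q\mathbf z$$
for an integer vector $\mathbf z$ with $\|\mathbf z\|_1\le3r(1+\|\xi\|_1)$. By the Poisson shift bound, the distance between $Z$ and $\operatorname{enc}(Y)+Q\zeta$ is at most $3r(1+\mathbb E\|\xi\|_1)/\sqrt{\lambda_*}$. Choose $\lambda_*$ polynomial in $n$ so that this is $o(1)$.

**Step 2: Sizes.** Choose a constant $C_0$ such that $\Lambda=n^{C_0}$ bounds the dimensions of $A$ and the sum of all Poisson means. Put $n=\lfloor N^{\varepsilon/(83C_0)}\rfloor$. For large $N$, Theorem 5 applies and uses at most
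$$\Lambda^{83}\theta^{-2}\le N^{\varepsilon}N^{1-2\varepsilon}=o(N)$$
auxiliary nodes. Let the remaining nodes form $S$. The source lies in $S$ with probability $1-o(1)$, so we may take it to be uniform on $S$.

**Step 3: The source is identifiable.** Apply Dec and take block sums modulo $q$. The result is within distance $o(1)$ of $Y=b_s+V$. Rank first a candidate $s'$ with $Y-b_{s'}\in\mathcal D_P$.

The source passes this test with probability $1-o(1)$. Every other label is uniform and independent of $(P,Y)$. So some other candidate passes with probability at most $N2^{-n}=o(1)$. On each network, the optimal ranking does at least as well as this rule. This proves part 1.

**Step 4: Efficient ranking fails.** Suppose that an efficient algorithm has $\gamma$-accuracy at least $\gamma+\delta$ for infinitely many $N$, where $\delta>0$ is fixed. Given a challenge $(P,V')$, and with $N$ and $\theta$ as advice, proceed as follows.

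1. Sample the labels and build the network.
2. Choose $s\in S$ uniformly. Form $U_S$ from $s$ by adding each other candidate with probability $\theta$.
3. Run the algorithm on $\operatorname{Sim}(U_S,\operatorname{enc}(b_s+V')+Q\zeta)$.
4. Accept if it ranks $s$ in the top $\gamma k$.

This procedure has size polynomial in $n$.

If $V'$ is distributed as $V$, then Step 1 and Theorem 5 show that the simulated observation is within distance $o(1)$ of a real one. The procedure then accepts with probability at least $\gamma+\delta-o(1)$.

If $V'$ is uniform, then $b_s+V'$ is independent of $s$, $U_S$ and the network. Given the algorithm's input, $s$ is therefore uniform on $U_S$. Since $|U_S|=(1+o(1))k$ with probability $1-o(1)$, the procedure accepts with probability at most $\gamma+o(1)$.

This contradicts the pseudorandomness of $V$ and proves part 2. ∎
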